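# How Much Can Simple Iteration Be Improved in a Fixed Dimension?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic algorithms that use function values to approximate, within absolute error $\varepsilon$, the fixed point of a Euclidean $q$-contraction of the unit ball of $R^n$. Simple iteration is known to be optimal when $n$ is at least of the order of the number of iterations. For small $n$ and $q$ near 1, ellipsoid algorithms are much faster. We locate the transition between these two cases.

For fixed $q$ and $\varepsilon\to0$, the smallest dimension in which no algorithm saves more than one evaluation over simple iteration is $(1+o(1))\ln\ln(1/\varepsilon)/\ln(1/q)$. This is exponentially smaller than the dimension used in the classical lower bound. For all $n$ and $q$, the best asymptotic decrease of the logarithm of the error per evaluation exceeds $\ln(1/q)$ by at least $c\theta$ and at most $C\theta\min\{n,q^{-n/2}\}$. Here $\theta=q^n/(1+q+\dots+q^{n-1})$, and $c,C$ are absolute constants.

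**Key words:** Fixed points, simple iteration, lower bounds, worst case complexity.

## 1 Introduction

The worst case cost of computing fixed points of contractions has been studied since the 1980s, mostly in very high dimension or for contraction factors very close to 1. In this paper we fix both the dimension and the contraction factor, and ask how fast the error can be made to decrease.

Let $B$ be the Euclidean unit ball of $R^n$, let $0<q<1$, and let

$$F_n=\{f:B\to B\ :\ \|f(x)-f(y)\|\le q\|x-y\|\ \text{ for all }x,y\in B\}.\tag{1.1}$$

An algorithm knows $n$, $q$ and $\varepsilon\in(0,1)$. It evaluates $f\in F_n$ at adaptively chosen points and must return a point within $\varepsilon$ of the fixed point $x^*$. All algorithms are deterministic, and only evaluations are counted. We write $\mathrm{comp}(n,\varepsilon,q)$ for the minimal worst case number of evaluations, and put $\Lambda=\ln(1/\varepsilon)$.

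The simple iteration (SI) algorithm $x_{t+1}=f(x_t)$, $x_0=0$, uses

$$n(\varepsilon,q)=\lceil \Lambda/\ln(1/q)\rceil\tag{1.2}$$

evaluations. Nemirovsky [9] showed that this is essentially optimal if $n\ge n(\varepsilon,q)$. Exact versions of this bound appear in [5, 11], again in a dimension at least proportional to the number of evaluations. At the other extreme, for $n=1$, the optimal envelope algorithm of Sikorski and Woźniakowski [13] replaces the factor $q$ by $q/(1+q)$.

For the range $n<n(\varepsilon,q)$, ellipsoid algorithms were proposed in [12] and by Huang and Sikorski [4]. The bound $O(n^2(\Lambda+\ln\frac1{1-q}+\ln n))$ was conjectured in [4] to be optimal. Huang, Khachiyan and Sikorski [3] improved it to

$$O\Big(n\big(\Lambda+\ln\tfrac1{1-q}\big)\Big).\tag{1.3}$$

Recently Diakonikolas, Guzmán and Martínez-Rubio [2] proved a lower bound $\Omega(n\Lambda/\ln n)$, valid also for randomized algorithms, when $\varepsilon$ is polynomially small in $n$ and $1-q$ is smaller than $\varepsilon$. They also report an unpublished lower bound of order $n\Lambda$ for nonexpansive maps, attributed to Khachiyan.

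These results do not tell whether SI can be substantially improved for, say, $q=1/2$, $n=20$ and $\varepsilon\to0$. To measure the possible improvement we define the *gain*

$$g(n,\varepsilon,q)=\frac{\Lambda}{\mathrm{comp}(n,\varepsilon,q)}-\ln\frac1q ,\tag{1.4}$$

and let $g_-(n,q)$ and $g_+(n,q)$ be its lower and upper limits as $\varepsilon\to0$. For $n=1$ both equal $\ln(1+q)$.

**Theorem 1.1** *There are absolute constants $c,C>0$ such that, for all $n\ge1$ and $0<q<1$,*

$$c\,\theta\le g_-(n,q)\le g_+(n,q)\le C\,\theta\min\{n,q^{-n/2}\},\qquad \theta=\frac{q^n}{1+q+\dots+q^{n-1}}.$$

Thus SI can be improved in every finite dimension, but for fixed $q$ the gain is only of order $q^n$, up to a factor $n$. As $\varepsilon\to 0$, the ratio $n(\varepsilon,q)/\mathrm{comp}(n,\varepsilon,q)$ has lower and upper limits $1+g_\pm/\ln(1/q)$. Along any sequence of pairs $(n,q)$, these limits therefore tend to 1 if and only if $q^n\to0$.

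The complexity is nondecreasing in $n$, since a problem can be embedded in a higher dimension. Let $n^*(\varepsilon,q)$ be the smallest $n$ for which $\mathrm{comp}(n,\varepsilon,q)\ge n(\varepsilon,q)-1$.

**Theorem 1.2** *For fixed $q$ and $\varepsilon\to0$,*

$$\frac{\ln\Lambda}{\ln(1/q)}-O(1)\ \le\ n^*(\varepsilon,q)\ \le\ \frac{\ln\Lambda+\ln\ln\Lambda}{\ln(1/q)}+O(1).$$

Hence, for fixed $q$, two or more evaluations can be saved in only logarithmically many of the dimensions $n<n(\varepsilon,q)$. The underlying lower bound is explicit. For $q=1/2$ and $n=20$, every algorithm with 1000 evaluations has worst case error at least $0.88\cdot2^{-1000}$, while SI guarantees $2^{-1000}$.

Section 2 collects two geometric tools. Section 3 proves the lower bounds, and Section 4 describes the algorithm that gives the upper bound. In Section 5 we analyze its cost, prove both theorems, and list open problems. Throughout, $\delta=q^{-2}-1$ and $\Pi$ is the Euclidean projection onto $B$.

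## 2 Preliminaries

### 2.1 Kirszbraun's theorem

Kirszbraun's theorem [6] says that a $q$-Lipschitz map from a subset of $R^n$ into $R^n$ has a $q$-Lipschitz extension to $R^n$. We also use the duality behind a standard proof of it (cf. Minty [8]). For a random vector $Y$ we write $\operatorname{Var}Y=E\|Y-EY\|^2$.

**Lemma 2.1** *A system of inequalities $q^{-2}\|p-b_i\|^2\le r_i$, $i\in I$, has a solution $p\in R^n$ if $E\,r_i\ge q^{-2}\operatorname{Var}b_i$ for every finitely supported probability distribution on $I$.*

*Proof.* Each inequality defines a compact set, so we may assume that $I$ is finite. Let $p$ range over the convex hull of the $b_i$. By the minimax theorem, $\min_p\max_i(q^{-2}\|p-b_i\|^2-r_i)$ equals the maximum of $q^{-2}\operatorname{Var}b_i-E\,r_i$ over all distributions. ∎

Let $Z$ and $X$ be independent, and let $Y$ have the law of $Z$ with probability $\alpha$ and the law of $X$ otherwise. Then

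$$\operatorname{Var}Y=\alpha^2\operatorname{Var}Z+(1-\alpha)^2\operatorname{Var}X+\alpha(1-\alpha)E\|X-Z\|^2.\tag{2.1}$$

### 2.2 Vaaler's theorem

Vaaler [14] proved that every $k$-dimensional central section of a cube $[-1,1]^M$ has volume at least $2^k$.

**Lemma 2.2** *If finitely many vectors $y_s$ satisfy $\sum\|y_s\|^2\le k^2/5$, then every $k$-dimensional subspace contains a unit vector $v$ with $|\langle v,y_s\rangle|\le1$ for all $s$.*

*Proof.* Let $K$ be the symmetric convex set cut from the subspace by these inequalities. We may assume that $K$ is bounded. The map $v\mapsto(\langle v,y_s\rangle)_s$ then takes $K$ injectively onto a central section of a cube. By the arithmetic-geometric mean inequality, it multiplies volumes by at most $(k/5)^{k/2}$. So $\operatorname{Vol}K\ge(20/k)^{k/2}$. The unit ball has volume at most $(2\pi e/k)^{k/2}$, and therefore does not contain $K$. ∎

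## 3 Resisting strategies

In the classical lower bound, the fixed point is a sum of orthogonal steps of geometrically decreasing lengths, and each evaluation reveals one step. In a fixed dimension the directions must be reused. We show that reusing them after $n$ evaluations causes a relative loss of only about $q^n$.

### 3.1 From affine functions to contractions

A *strategy of length $N$* assigns to every sequence $x_0,\dots,x_{N-1}\in R^n$ affine functions $\ell_0,\dots,\ell_{N-1}$, points $c_1,\dots,c_N$, and two points $z^\pm\in B$. We require that $\ell_t$ and $c_{t+1}$ depend only on $x_0,\dots,x_t$. With $\ell_N\equiv0$, we also require

$$\ell_t(x_t)\le\ell_k(x_t)\qquad(t<k\le N),\tag{A}$$

$$2\ell_t(z^\pm)\ge\|\nabla\ell_t\|^2+\delta\|z^\pm-c_{t+1}\|^2\qquad(t<N).\tag{B}$$

Up to sign, (A) is the consistency condition for the resisting oracles of Nemirovsky and Yudin [10] in convex minimization. Condition (B) allows us to turn such an oracle into a contraction.

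**Lemma 3.1** *Suppose that a strategy of length $N$ always has $\|z^+-z^-\|\ge2b$. Then every algorithm with at most $N$ evaluations has worst case error at least $b$ on $F_n$.*

*Proof.* We may assume that exactly $N$ evaluations are made. Given the query $x_t$, we construct a point $p_t$ and answer $\Pi p_t$. We maintain the inequalities

$$q^{-2}\|p_t-p_s\|^2\le\|x_t-x_s\|^2\qquad(s<t),\tag{3.1}$$

$$q^{-2}\|p_t-z\|^2\le\|x_t-z\|^2+2\ell_k(x_t)\qquad(t<k\le N).\tag{3.2}$$

Here (3.2) must hold for the functions $\ell_k$ and the points $z=z^\pm$ of *every* continuation of $x_0,\dots,x_t$.

To find $p_t$ we apply Lemma 2.1. Take a finitely supported distribution on these inequalities, and let $\alpha$ be the total weight of those of type (3.2). Let $Z$ be the random point $z$, conditioned on type (3.2). Independently, let $(X,P)$ be the random pair $(x_s,p_s)$, conditioned on type (3.1). Terms of weight zero are omitted below. Put

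$$\omega=x_t-\alpha EZ-(1-\alpha)EX.$$

By (A) and (2.1), the mean of the right-hand sides is at least

$$\|\omega\|^2+\alpha^2\operatorname{Var}Z+(1-\alpha)^2\operatorname{Var}X+\alpha(1-\alpha)E\|X-Z\|^2+2\alpha\ell_t(x_t).$$

The earlier instances of (3.1) give $q^{-2}\operatorname{Var}P\le\operatorname{Var}X$. The earlier instances of (3.2), taken with $k=t$, give $q^{-2}E\|P-Z\|^2\le E\|X-Z\|^2+2E\ell_t(X)$. By (2.1), $q^{-2}$ times the variance of the centers is therefore at most

$$q^{-2}\alpha^2\operatorname{Var}Z+(1-\alpha)^2\operatorname{Var}X+\alpha(1-\alpha)\big(E\|X-Z\|^2+2E\ell_t(X)\big).$$

The function $\ell_t$ is affine and is the same for all continuations. Hence the first of these two expressions minus the second equals

$$\|\omega\|^2+2\alpha\langle\nabla\ell_t,\omega\rangle+\alpha^2\big(2E\ell_t(Z)-\delta\operatorname{Var}Z\big).$$

Since $\operatorname{Var}Z\le E\|Z-c_{t+1}\|^2$, condition (B) shows that this is at least $\|\omega+\alpha\nabla\ell_t\|^2\ge0$. So $p_t$ exists.

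After the last query, take $k=N$ in (3.2). For either sign, the map $x_t\mapsto p_t$, $z^\pm\mapsto z^\pm$ is $q$-Lipschitz. Extend it by Kirszbraun's theorem and compose with $\Pi$. We obtain two functions in $F_n$ that agree with all the answers and have fixed points $z^+$ and $z^-$. ∎

### 3.2 Almost orthogonal steps

Both of our strategies use a parameter $\Delta\in(0,1/8]$. We define $\rho\in(0,q)$ and $a_t$ by

$$\rho^{-2}-1=\delta\,\frac{1+2\Delta}{1-4\Delta},\qquad a_t=\rho^t\sqrt{\frac{1-\rho^2}{1+2\Delta}}.$$

Then $(q/\rho)^2=1+6\Delta(1-q^2)/(1-4\Delta)$, so

$$\rho\ge q\,e^{-12\Delta(1-q)}.\tag{3.3}$$

We take $c_0=0$ and $c_{t+1}=c_t+d_t$, where $\|d_t\|=a_t$. Indices of steps are always nonnegative.

**Lemma 3.2** *Suppose that $\|z-c_N\|\le\rho^N$ and that, for all $t<N$,*

$$|\langle d_t,z-c_{t+1}\rangle|\le\Delta a_t^2,\qquad 2\ell_t(z)-\|\nabla\ell_t\|^2\ge(1-4\Delta)a_t^2.\tag{3.4}$$

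*Then $z\in B$, and $z$ satisfies (B).*

*Proof.* We have $\|z-c_t\|^2\le\|z-c_{t+1}\|^2+(1+2\Delta)a_t^2$. Downward induction gives $\|z-c_t\|\le\rho^t$, and in particular $\|z\|\le1$. Condition (B) follows from $\delta\rho^{2t+2}=(1-4\Delta)a_t^2$. ∎

### 3.3 The nested strategy

**Theorem 3.1** *Suppose that $\Delta:=q^n\big(n-1+\frac1{1-q}\big)\le1/8$. Then, for every $N$, every algorithm with $N$ evaluations has worst case error at least*

$$q^N\exp\big(-\Delta-12\Delta(1-q)N\big).$$

*Proof.* Let $\mathcal L_t$ be the set of affine functions $\ell$ with

$$\|\nabla\ell\|\le a_t,\qquad|\langle\nabla\ell,d_s\rangle|\le\rho^na_s^2\ \ (s<t),\qquad\ell(c_s)\ge-\Delta a_s^2\ \ (s\le t).$$

These sets decrease with $t$ and contain $0$. The minimum of $\ell(x_t)$ over $\mathcal L_t$ is attained. We claim that some minimizer has $\|\nabla\ell\|=a_t$.

Take any minimizer. Choose a unit vector $v$ orthogonal to the at most $n-1$ steps $d_s$ with $t-n<s<t$, and orient it so that $\langle v,x_t-c_t\rangle\le0$. Add $\tau\langle v,\cdot-c_t\rangle$ to the minimizer, with $\tau\ge0$ chosen so that the new function $\ell$ has $\|\nabla\ell\|=a_t$. The value at $x_t$ does not increase, and the constraints with $s>t-n$ are unaffected.

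If $j=t-s\ge n$, then $|\langle\nabla\ell,d_s\rangle|\le a_ta_s\le\rho^na_s^2$. Moreover,

$$-\ell(c_s)\le\Delta a_t^2+a_t\|c_t-c_s\|\le a_s^2\Big(\Delta\rho^{2j}+\frac{\rho^j(1-\rho^j)}{1-\rho}\Big)\le\Delta a_s^2,$$

because $\rho^j/(1-\rho)\le\Delta$. This proves the claim.

Let $\ell_t$ be such a minimizer and put $d_t=\nabla\ell_t$. Condition (A) holds because $\ell_k\in\mathcal L_t$ for all $k>t$.

At the end, choose a unit vector $v$ orthogonal to the steps $d_s$ with $N-n<s<N$, and put

$$z^\pm=c_N\pm bv,\qquad b=\frac{\rho^N}{\sqrt{1+2\Delta}}=\frac{a_N}{\sqrt{1-\rho^2}}\le\sum_{k\ge N}a_k.$$

For $z=z^\pm$ we obtain

$$|\langle d_t,z-c_{t+1}\rangle|\le a_t^2\sum_{j\ge1}\min\{\rho^n,\rho^j\}\le\Delta a_t^2,$$

$$2\ell_t(z)-\|\nabla\ell_t\|^2=a_t^2+2\ell_t(c_t)+2\langle d_t,z-c_{t+1}\rangle\ge(1-4\Delta)a_t^2.$$

Lemmas 3.2 and 3.1, together with (3.3), complete the proof. ∎

### 3.4 The strategy with cycles

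Theorem 3.1 needs $nq^n$ to be small. The next strategy needs only $q^n$ to be small, at the price of halving the exponent. Its rule of freezing a functional that has grown too large is borrowed from discrepancy theory; see [7].

**Theorem 3.2** *Suppose that $q\ge1/2$ and $q^n\le10^{-14}$. Then every algorithm with $N$ evaluations has worst case error at least*

$$\tfrac12\sqrt{1-q}\;q^N\exp\big(-C_1(1-q)q^{n/2}N\big),$$

*where $C_1$ is an absolute constant.*

*Proof.* Put

$$W=\lceil1/(1-q)\rceil,\qquad m=\lfloor(n-7W)/2\rfloor,\qquad\eta=q^m,\qquad\Delta=200\eta.$$

Since $1/8\le q^W\le1/e$, we have $m\ge W$, $\eta\le8^4q^{n/2}$ and $\Delta\le1/8$. By (3.3), $1/80\le\rho^W\le1/e$.

We divide time into cycles of $W$ steps. The cycle containing $t$ starts at $T=W\lfloor t/W\rfloor$. Define

$$\gamma_t=\eta a_t/\sqrt W,\qquad\varphi_t(x)=\|x-c_T\|+2\sqrt W a_T.$$

Let $s_0=T+W-m\le T$. For $s<s_0$ put

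$$w_s=\rho^{(s_0-s)/2}\frac{d_s}{a_sa_T},\qquad o_s=\langle w_s,c_t-c_T\rangle.$$

We choose $d_t$, of length $a_t$, so that:

1. $d_t\perp d_s$ for $t-m<s<t$, and $d_t\perp x_s-c_t$ for $t-m<s\le t$;
2. $d_t\perp\sum_so_sw_s$, and $d_t\perp w_s$ whenever $|o_s|\ge1$;
3. $|\langle d_t,x_s-c_t\rangle|\le\frac12\gamma_s\varphi_s(x_s)$ for $s\le t-m$.

*Existence of $d_t$.* Any $W$ consecutive steps already chosen are orthogonal. Hence $\|c_{T+W}-c_T\|\le\sqrt Wa_T$, and $\|c_k-c_T\|\le2\sqrt Wa_T$ for all $k\ge T$, as far as these points are defined. It follows that

$$\varphi_k\le\varphi_s\quad\text{and}\quad\|x-c_k\|\le\varphi_s(x)\qquad(k\ge s).\tag{3.5}$$

By rule 2, one step increases $\sum o_s^2$ by $\sum\langle w_s,d_t\rangle^2$. Bessel's inequality, applied to blocks of $W$ consecutive indices, bounds this by $\sum_{i\ge0}e^{-i}<2$. So $\sum o_s^2\le2W$ throughout a cycle, and rule 2 imposes at most $2W+1$ equations. Rules 1 and 2 together leave a subspace of dimension at least $n-2m-2W\ge5W$.

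Rule 3 reads $|\langle d_t/a_t,y_s\rangle|\le1$, where $y_s=2a_t(x_s-c_t)/(\gamma_s\varphi_s(x_s))$. By (3.5), $\|y_s\|\le2\sqrt W\rho^{t-s}/\eta$. Thus $\sum_{s\le t-m}\|y_s\|^2\le4W^2$, and Lemma 2.2 provides $d_t$.

We choose $d_N$ by the same rules, with $x_N=0$, and put $z^\pm=c_N\pm d_N$. The rules do not depend on the sign of $d_N$, so either point $z=z^\pm$ may be regarded as $c_{N+1}$.

*Condition (A).* Let $u_t$ be a unit vector with $\langle u_t,x_t-c_T\rangle=\|x_t-c_T\|$, and let

$$\ell_t(x)=\langle d_t,x-c_t\rangle-\gamma_t\big(\langle u_t,x-c_T\rangle+2\sqrt Wa_T\big).$$

Then $\ell_s(x_s)=-\gamma_s\varphi_s(x_s)\le0$. For $s<k<N$, (3.5) gives

$$\ell_k(x_s)\ge\langle d_k,x_s-c_k\rangle-\gamma_k\varphi_s(x_s).$$

If $k-s<m$, the inner product vanishes and $\gamma_k\le\gamma_s$. Otherwise rule 3 applies and $\gamma_k\le\gamma_s/2$. In both cases $\ell_k(x_s)\ge\ell_s(x_s)$.

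*Condition (B).* The number $o_s$ changes only while $|o_s|<1$, and then by at most 1. So $|o_s|\le2$ up to the end of the cycle.

Consider the contribution of one cycle to $\langle d_s,z-c_{s+1}\rangle$. If $s\ge s_0$, it is zero by rule 1. Otherwise its absolute value is at most

$$2a_s^2\rho^{m-W}\rho^{(s_0-s)/2}\le16\eta a_s^2\rho^{(s_0-s)/2}.$$

Summing over the cycles gives $|\langle d_s,z-c_{s+1}\rangle|\le48\eta a_s^2\le\Delta a_s^2$.

Finally, $\gamma_t\varphi_t(z)\le4\eta a_ta_T\le320\eta a_t^2$ and $\|\nabla\ell_t\|^2\le(1+3\eta)a_t^2$. Therefore

$$2\ell_t(z)-\|\nabla\ell_t\|^2\ge(1-739\eta)a_t^2\ge(1-4\Delta)a_t^2.$$

By Lemmas 3.2 and 3.1 the error is at least $a_N$, and (3.3) gives the stated bound. ∎

## 4 The multiplier algorithm

An evaluation at $x_t$ with value $p_t$ yields the inequality $\|x^*-p_t\|\le q\|x^*-x_t\|$. This is the ball constraint used in [4, 12]. The error bound for SI adds up the squares of these inequalities with fixed weights. Our algorithm keeps adjusting the weights of the old inequalities, and the adjustments improve the bound. The update is a step of mirror descent type [10].

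For $y=(x,w)\in R^n\times R$ and $a\in R^n$, put

$$V(y)=w-\|x\|^2,\qquad D(y,a)=\|x-a\|^2+V(y).$$

The function $D(\cdot,a)$ is affine. At $y^*=(x^*,\|x^*\|^2)$ it equals $\|x^*-a\|^2$.

Let $H$ be Huber's function: $H(u)=u^2/2$ for $|u|\le1$, and $H(u)=|u|-1/2$ otherwise. Evaluation number $s$ carries multipliers $\lambda_{s,i}\in[-1,1]$, $i=0,1,2,\dots$. A multiplier is *free* while $|\lambda_{s,i}|<1$. Once it reaches $\pm1$, it never changes again. We put

$$h=(1-q^2)q^n/e,\qquad G_t=\frac h4\Big(\sum\lambda^2+\sum(\lambda'-\lambda)^2\Big),\qquad R_t=q^te^{-G_t/2}.\tag{4.1}$$

The first sum is over all multipliers after $t$ iterations. The second is over all changes $\lambda\to\lambda'$ made in these iterations.

**Algorithm M:**

**Step 0** Let $t=0$ and $y_0=(0,1)$. Write $y_t=(x_t,w_t)$ and $V_t=V(y_t)$.

**Step 1** If $V_t\big(1+\ln(R_t^2/V_t)\big)\le\varepsilon^2$, return $x_t$.

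**Step 2** Evaluate $p_t=f(\Pi x_t)$. For all $i\ge0$ set $\lambda_{t,i}=0$ and

$$\sigma_t(y)=\frac{D(y,x_t)-q^{-2}D(y,p_t)}{V_t},\qquad u_{t,i}(y)=\frac{\sigma_t(y)}{2^ih}.$$

**Step 3** Let $y_{t+1}$ minimize, over $\{V>0\}$, the convex function

$$-\ln V(y)+\frac{D(y,p_t)}{q^2V_t}+\frac h2\sum_{\lambda_{s,i}\ \mathrm{free}}\big[H(u_{s,i}(y))-\lambda_{s,i}u_{s,i}(y)\big].$$

**Step 4** Replace each free $\lambda_{s,i}$ by $\lambda'_{s,i}=H'(u_{s,i}(y_{t+1}))$. Increase $t$ by 1 and go to Step 1.

At any given time $\lambda_{s,i}=O(2^{-i})$. So the series in Step 3 is bounded below, and it converges locally uniformly together with its gradient. The sum of the other two terms tends to $+\infty$ at infinity and at the boundary of $\{V>0\}$. Hence $y_{t+1}$ exists. We also note that

$$\sigma_t(y^*)\ge0,\qquad\sigma_t(y_t)\le-\delta.\tag{4.2}$$

**Lemma 4.1** *For every $t$,*

$$\|x^*-x_t\|^2\le V_t\big(1+\ln(R_t^2/V_t)\big)\le R_t^2.$$

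*In particular, Algorithm M returns an $\varepsilon$-approximation after at most $n(\varepsilon,q)$ evaluations.*

*Proof.* The gradient of $\ln V$ at $y_{t+1}$ equals that of $D(\cdot,x_{t+1})/V_{t+1}$. The optimality condition in Step 3 therefore says that the affine function

$$\frac{D(y,p_t)}{q^2V_t}-\frac{D(y,x_{t+1})}{V_{t+1}}+\frac h2\sum(\lambda'_{s,i}-\lambda_{s,i})u_{s,i}(y)$$

is constant. We compare its values at $y_{t+1}$ and $y^*$.

If $\lambda'=H'(u)$ and $|\lambda|\le1$, then

$$2(\lambda'-\lambda)u\ge2(\lambda'-\lambda)\lambda'=\lambda'^2-\lambda^2+(\lambda'-\lambda)^2.$$

Since also $r-1\ge\ln r$, the value at $y_{t+1}$ is at least

$$\ln\frac{V_{t+1}}{q^2V_t}+G_{t+1}-G_t.$$

With $e_t=\|x^*-x_t\|^2/V_t$, the value at $y^*$ is

$$e_t-e_{t+1}-\sigma_t(y^*)+\sum2^{-i-1}(\lambda'_{s,i}-\lambda_{s,i})\sigma_s(y^*).$$

Summing over the first $t$ iterations gives

$$e_0-e_t-\sum_{s<t}\Big(1-\sum_i2^{-i-1}\lambda_{s,i}\Big)\sigma_s(y^*)\ge\ln(V_t/R_t^2).$$

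The sum on the left is nonnegative by (4.2), and $e_0\le1$. This proves the first inequality. The second follows from $1+\ln r\le r$. ∎

## 5 Complexity analysis

### 5.1 Cost of the multiplier algorithm

We show that in a finite dimension the multipliers must keep changing, so that $G_t$ grows linearly. The log-determinant potential below is familiar from online regression; see [1].

**Theorem 5.1** *Suppose that Algorithm M makes $M+1$ evaluations on some $f\in F_n$. Then*

$$M\ln\frac1q+\frac h{15}\big(M-(n+1)\ln J\big)\le\Lambda,\qquad J=\frac{400\,n(\varepsilon,q)(4\Lambda+3)^2}{q^4h^2}.$$

*Proof.* The test in Step 1 fails for all $t\le M$. So $R_M>\varepsilon$, and

$$0\le G_M\le2S,\qquad\text{where }S=\Lambda-M\ln(1/q).\tag{5.1}$$

For $t\le M$ we also have $\varepsilon^2<V_t(1+\ln(1/V_t))\le2\sqrt{V_t}$. Hence $1+\ln(1/V_t)\le K:=4\Lambda+3$. Together with Lemma 4.1 this gives

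$$\varepsilon^2/K\le V_t\le3,\qquad e_t\le K,\qquad\|x_t-x^*\|\le1.$$

We use the affine coordinates $(x-x^*,D(y,x^*))$ on $R^{n+1}$. In these coordinates $v_t=y_{t+1}-y_t$ satisfies $\|v_t\|^2\le20$ for $t<M$, and

$$\nabla\sigma_t=V_t^{-1}\big(2q^{-2}(p_t-x^*)-2(x_t-x^*),\ -\delta\big).$$

The first block has norm at most $4q^{-1}\sqrt{e_t/V_t}\le4K/(q\varepsilon)$. The last entry has absolute value at most $K/(q\varepsilon)^2$.

For $s<M$, let $i_s$ be the smallest $i$ such that $\lambda_{s,i}$ is still free after $M$ iterations. Put

$$b_s=\nabla u_{s,i_s},\qquad A_t=\tfrac1{20}I+\sum_{s<t}b_sb_s^T.$$

The first $n$ diagonal entries of $20A_M$ are at most $J/\varepsilon^2$, and the last is at most $J/\varepsilon^4$. By Hadamard's inequality,

$$\ln(\det A_M/\det A_0)\le(n+1)\ln J+2(n+2)\Lambda.\tag{5.2}$$

Next we bound the determinant from below. Let $t<M$. Since $|u_{t,i_t}(y_{t+1})|<1$, (4.2) gives $1+\langle b_t,v_t\rangle\ge2^{-i_t}\delta/h$. By the Cauchy–Schwarz inequality,

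$$\frac{\det A_{t+1}}{\det A_t}=1+b_t^TA_t^{-1}b_t\ge\frac{(1+\langle b_t,v_t\rangle)^2}{1+v_t^TA_tv_t}\ge4^{-i_t}\Big(\frac\delta h\Big)^2\exp(-v_t^TA_tv_t).$$

Here $v_t^TA_tv_t\le1+\sum_{s<t}\langle b_s,v_t\rangle^2$, and $\langle b_s,v_t\rangle$ is exactly the change of $\lambda_{s,i_s}$ in iteration $t$. Also, $\sum_ti_t$ is at most the number of multipliers equal to $\pm1$ after $M$ iterations. Since $\delta/h=e\,q^{-n-2}$ and $4\ln4<6$, (4.1) yields

$$\ln(\det A_M/\det A_0)\ge M+2(n+2)M\ln(1/q)-6G_M/h.\tag{5.3}$$

Combining (5.1)–(5.3), we get

$$M-(n+1)\ln J\le\big(2(n+2)+12/h\big)S.$$

Finally, $(n+1)(1-q)q^n\le1$ implies $2(n+2)h\le3$. So the right-hand side is at most $15S/h$, which is the claim. ∎

### 5.2 The optimal gain and the critical dimension

*Proof of Theorem 1.1.* We use $\theta=(1-q)q^n/(1-q^n)$ and $q^n/n\le\theta\le1/n$.

By (1.3), $g_-\ge1/(C_0n)-\ln(1/q)$ for an absolute constant $C_0$. If $n\ln(1/q)\le1/(2C_0)$, this gives $g_-\ge\theta/(2C_0)$. Otherwise $1-q^n$ is bounded below by an absolute constant. Since $\ln J=o(\Lambda)$, Theorem 5.1 then gives $g_-\ge h/15\ge c\theta$.

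For the upper bound, assume first that $q^n\le10^{-14}$.

- If $n\le2q^{-n/2}$, the parameter of Theorem 3.1 satisfies $\Delta\le3nq^n\le1/8$, because $1/(1-q)\le n/(1-q^n)$. Hence $g_+\le36n(1-q)q^n$.
- If $n>2q^{-n/2}$, then $q>1/2$, and Theorem 3.2 gives $g_+\le C_1(1-q)q^{n/2}$.

In both cases $g_+\le C\theta\min\{n,q^{-n/2}\}$.

Now let $q^n>10^{-14}$, and choose $q_0<q$ with $q_0^n=10^{-14}$. The class (1.1) grows with $q$, so

$$g_+(n,q)\le\ln(1/q_0)+g_+(n,q_0)=O(1/n)=O(\theta).\qquad∎$$

*Proof of Theorem 1.2.* All constants in this proof may depend on $q$.

Take $n=\lceil(\ln\Lambda+\ln\ln\Lambda)/\ln(1/q)\rceil+k$, where $k$ is a sufficiently large constant. For small $\varepsilon$, the parameter of Theorem 3.1 is $\Delta=O(q^k/\Lambda)$. Hence $\Delta\le1/8$ and

$$\Delta\big(1+12(1-q)\,n(\varepsilon,q)\big)\le\ln(1/q).$$

Apply that theorem with $N=\mathrm{comp}(n,\varepsilon,q)\le n(\varepsilon,q)$. It gives $\varepsilon\ge q^{N+1}$, that is, $N\ge n(\varepsilon,q)-1$. This proves the upper bound on $n^*$.

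Conversely, suppose that $n\le\ln\Lambda/\ln(1/q)$ and $\mathrm{comp}(n,\varepsilon,q)\ge n(\varepsilon,q)-1$. On some input, Algorithm M then has $M\ge\Lambda/\ln(1/q)-2$. Theorem 5.1 gives

$$h\big(M-(n+1)\ln J\big)\le30\ln(1/q).$$

Since $(n+1)\ln J=O(\ln^2\Lambda)$, we obtain $q^n=O(1/\Lambda)$. Thus $n\ge\ln\Lambda/\ln(1/q)-O(1)$. ∎

### 5.3 Conclusions

1. At high accuracy, the possible advantage of any deterministic algorithm over SI is governed by $q^n$. If $q^n$ is small, the ratio of the worst case evaluation counts is $1+O(q^{n/2})$. This applies in particular to the variant of the inscribed ellipsoid algorithm with quadratic constraints suggested in [4].

2. Theorem 1.1 determines the gain up to a constant factor when $n$ is bounded or $q^n$ is bounded away from zero. In general a factor $\min\{n,q^{-n/2}\}$ remains between the two bounds. We do not know whether it can be removed.

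3. Algorithm M solves a convex problem in $n+1$ variables exactly in each iteration. We make no claim about its arithmetic cost.

4. The strategies of Section 3 choose their steps after seeing the queries, so they give no bound for randomized algorithms. It would be interesting to know whether randomization makes the gain substantially larger.
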